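# IS ANYTHING LEFT OF THE STABILITY–PLASTICITY TRADE-OFF WHEN TASKS AGREE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The tension between adapting and remembering in continual learning is usually attributed to conflicting tasks or to limited memory. A recent analysis measures the conflict by the *instability* of the task sequence. We ask what happens when instability is zero and memory is unlimited. A trade-off remains, and we determine it up to absolute constants. Consider $K$ smooth convex tasks, $T$ steps, and $b$ task gradients per step. If an agent guarantees average lifelong error $V/T$, the best peak multitask error it can guarantee in high dimension is of order

$$\frac1{V^2}+\frac1{bV}+\frac1K+\frac1{T^{2/3}}+\frac1{\sqrt{bT}}.$$

The lower bound holds for every randomized first-order agent, already for least squares. Changing the objective of gradient descent, even with knowledge of the whole sequence, never beats the $b=1$ curve. We also find the worst-case errors of the multitask agent. A single gradient per step suffices to match them, and they can exceed a small positive instability by a factor of order $\sqrt T$.

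## 1 INTRODUCTION

A continual learner is asked to do well on the task in front of it and to remain good at the tasks behind it. Anonymous (n.d.) measure the first ability by the *average lifelong error*, the error on the current task averaged over all training steps. They measure the second by the *multitask error*, the average error on all tasks seen. They compare a single-task (ST) agent, which restarts on each task, with a multitask (MT) agent, which runs gradient descent on the average of all tasks so far. Their central quantity is the *instability*, the excess error of the multitask minimizer on the current task. When it is positive and tasks are long, ST has the lower lifelong error. They conclude that the objective should depend on the data, with forgetting allowed when instability is high.

This account suggests that at zero instability there is nothing to trade. One parameter vector then solves every task, and an agent with an exact solver has zero error of both kinds. But the lifelong error charges for every step taken on the way to that vector. So we ask: *at zero instability, which pairs of lifelong error and multitask error can an agent that learns from gradients guarantee?*

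We answer this for every number of tasks, task duration and replay batch size (Theorem 3). In particular, an agent that adapts at the optimal rate must sometimes forget a constant amount, however much it replays. We then locate the familiar agents relative to this frontier. With one step per task, both worst-case errors of the MT agent are of order $T^{-1/2}$, while an agent that uses fewer gradients has both of order $T^{-2/3}$.

The message is that *part of the stability–plasticity trade-off is computational*. Instability does not detect this part, and no choice of objective removes it.

## 2 BACKGROUND: FROM INTERFERENCE TO ORACLE COMPLEXITY

Kumar et al. (2023) cast continual learning as the optimization of lifelong performance under computational constraints. The closest work to ours is Anonymous (n.d.) and Lanzillotta et al. (2026), who separate instability from transient error for particular agents. Demidovich & Richtárik (2026) prove matching bounds on current-task error under drift, for isotropic regression and a restricted class of policies. They list singular designs and the preservation of earlier tasks as open. Shah et al. (2026) give an algorithm with a tunable stability–plasticity guarantee. To our knowledge, no matching bounds over all first-order agents were known for the two errors together.

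For tasks with a common solution, exact solvers need not forget (Peng et al., 2023). Known obstacles come from limited memory (Chen et al., 2022) or the absence of replay (Evron et al., 2022). Mavrothalassitis et al. (2024) count the gradients needed to minimize every running average of strongly convex losses, with no charge for lifelong error. Empirically, performance on old tasks drops briefly after a task switch. This is called the *stability gap* (De Lange et al., 2023), and it persists under full replay (Hess et al., 2023). Our lower bound shows that no first-order optimizer can remove it in general without slowing adaptation.

Our tools come from optimization. The rate $1/n^2+1/(bn)$ for $n$ minibatch steps on one interpolation problem is due to Woodworth & Srebro (2021). We need a variant that also does not increase the mean squared distance to a solution. Interleaving two learners to absorb a delay is due to Weinberger & Ordentlich (2002), and charging online loss to a decrease in distance is classical (Cesa-Bianchi et al., 1996).

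Our hard instances adapt the chain of Nesterov (2004) and the finite-sum constructions of Woodworth & Srebro (2016). Those bounds do not apply directly, since our agent may study the old tasks for half its life before the new one arrives. We handle this by conditioning on Haar matrices, as in Rangan et al. (2019) and Dereziński et al. (2026). For other problems, lower bounds that survive preprocessing appear in Wu et al. (2026), and chains with randomly rotated layers in arXiv:2612.50851.

## 3 SETUP: LIFELONG ERROR AND PEAK MULTITASK ERROR

There are $K\ge2$ tasks, fixed in advance and lasting $h$ steps each. The lifetime is $T=Kh$, and the task at step $t$ is $k(t)=\lceil t/h\rceil$. Task $k$ has risk $R_k:\mathbb R^d\to[0,\infty)$. The multitask objective is $F_k=\frac1k\sum_{i\le k}R_i$. We do not distinguish training from test risk.

**Assumption 1 (Compatible tasks).** Each $R_k$ is convex with a 1-Lipschitz gradient. Some $\theta^\star$ with $\|\theta^\star\|\le1$ satisfies $R_k(\theta^\star)\le\sigma$ for all $k$. We call such a sequence *$\sigma$-compatible*, and *compatible* if $\sigma=0$.

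Given minimizers $\theta^\star_{[1,k]}$ of $F_k$, the instability is

$$\Delta^I=\frac1K\sum_{k=1}^K\big(R_k(\theta^\star_{[1,k]})-\inf R_k\big).$$

It vanishes exactly when the tasks share a minimizer. Indeed, if $\theta^\star_{[1,k]}$ minimizes $R_k$, then $\nabla F_{k-1}$ vanishes there too, and induction shows that it minimizes every earlier task. The converse is immediate. Up to subtracting minima and rescaling, compatible sequences are therefore the smooth convex sequences of zero instability. In general $\Delta^I\le\sigma$, by the be-the-leader inequality $\sum_kR_k(\theta^\star_{[1,k]})\le\sum_kR_k(\theta^\star)$ (Kalai & Vempala, 2005).

**Definition 2 (First-order agent with batch size $b$).** At step $t$ the agent chooses up to $b$ pairs $(i,\theta)$ with $i\le k(t)$. It then receives $R_i(\theta)$ and $\nabla R_i(\theta)$ for all of them, and deploys a vector $\theta_t$. Its choices are arbitrary measurable functions of the answers so far and a random seed.

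Memory and all other computation are free. We measure

$$\mathsf v=\frac1T\sum_{t=1}^T\mathbb E\,R_{k(t)}(\theta_t),\qquad \mathsf m_t=\mathbb E\,F_{k(t)}(\theta_t),\qquad \mathsf M=\max_{T/2<t\le T}\mathsf m_t .$$

Here $\mathsf v$ is the average lifelong error and $\mathsf M$ is the *peak multitask error*. We exclude the first half of the lifetime from $\mathsf M$ because every agent starts ignorant.

**Gradient descent agents.** Both reference agents start at $\theta_0=0$ and use learning rate 1. The ST agent descends $R_{k(t)}$ and returns to $0$ at each new task. The MT agent descends $F_{k(t)}$ and is never reset, so it uses up to $K$ gradients per step.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

## 4 ZERO INSTABILITY DOES NOT REMOVE THE TRADE-OFF

### 4.1 The frontier

Let $\mathsf M^\star(V)$ be the infimum of the worst-case value of $\mathsf M$ on compatible sequences, over all agents with batch size $b$ that satisfy $T\mathsf v\le V$ on every compatible sequence.

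**Theorem 3 (The frontier).** *There is an absolute constant $C$ such that, for all $K\ge2$, $h,b\ge1$, $V\ge1$ and $d\ge CbT^2$,*

$$\mathsf M^\star(V)\asymp\Psi_b(V):=\frac1{V^2}+\frac1{bV}+\frac1K+\frac1{T^{2/3}}+\frac1{\sqrt{bT}}.$$

*The upper bound holds in every dimension. The lower bound holds even if all tasks are noiseless least-squares problems.*

The first two terms are the price of adapting quickly. Fitting a new task can require compensating changes in other parameters, which only the old tasks can reveal. Finding these changes takes sequential steps, giving $1/V^2$, and replayed gradients, giving $1/(bV)$. In particular, batch sizes beyond $V$ bring only a constant-factor gain. The last three terms are a floor that applies even to an agent that ignores its lifelong error.

The error forced by fast adaptation falls on the old tasks, and two tasks suffice to produce it.

**Corollary 4 (The stability gap is unavoidable).** *Let $K=2$, $V\ge1$, $h\ge64V$ and $d\ge CV^3bh$. For every agent that guarantees $T\mathsf v\le V$, there are two compatible least-squares tasks and a step $t>h$ with $\mathbb E R_1(\theta_t)\gtrsim1/V^2$. Moreover, $R_1$ vanishes on the whole segment from $0$ to $\theta^\star$.*

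The bound does not improve with the task duration or the batch size. A straight path without forgetting exists, but the agent cannot find it in time.

### 4.2 An agent that attains the frontier

The *consolidating agent* cuts time into blocks of $n$ steps. It deploys a fixed vector $w_j$ throughout block $j$, with $w_1=w_2=0$. During block $j+1$ it computes $w_{j+2}$ in two stages.

1. **Adapt (one step).** Let $I_j$ be the task of a uniformly random step of block $j$. Set $w=w_j-\nabla R_{I_j}(w_j)$.
2. **Consolidate ($r=n-1$ steps).** If $r=0$, output $w$. Otherwise put $\gamma=\min\{1,b/r\}$, $a_s=\gamma s/4$, $A_s=a_s^2/\gamma$ and $x_0=z_0=w$. For $s=1,\dots,r$, set
$$y_s=\frac{A_{s-1}x_{s-1}+a_sz_{s-1}}{A_{s-1}+a_s},\qquad x_s=y_s-\gamma g_s,\qquad z_s=z_{s-1}-a_sg_s,\tag{1}$$
where $g_s$ averages $\nabla R_i(y_s)$ over $b$ independent uniform indices $i\le k(jn)$. Output $x_r$.

For real $n\ge1$, write $\varepsilon(n)=\max\{n^{-2},(bn)^{-1}\}$.

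**Theorem 5 (Consolidation).** *On every compatible sequence, the consolidating agent satisfies*

$$T\mathsf v\le n\qquad\text{and}\qquad \mathsf m_t\le32\,\varepsilon(n)+\frac nt+\frac1{2k(t)}\quad\text{for all }t.$$

The agent withholds each update until it has repaired the damage to the old tasks. The block length selects its position on the frontier.

### 4.3 Illustration in two dimensions

A small example shows the mechanism, and also the limits of redesigning the objective. A *reweighting agent* starts at $0$ and updates by

$$\theta_t=\tilde\theta-\sum_{i\le k(t)}\alpha_{t,i}\nabla R_i(\tilde\theta),\qquad \tilde\theta\in\{\theta_{t-1},0\},\qquad \alpha_{t,i}\ge0,\qquad \sum_i\alpha_{t,i}\le2 .$$

The constant 2 is the largest learning rate that is stable on all our tasks. Weights and resets may be random and may depend on the entire sequence. This class contains ST, MT, and the gradient descent versions of task-sampled replay, sliding windows and the Selective Replay of Anonymous (n.d.).

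Let $\theta=(x,y)$, $a=1/\sqrt2$ and $\lambda=1/(8n)$. The first $\lceil K/2\rceil$ tasks equal $R^{\rm old}=\frac\lambda2(x-y)^2$, and the rest equal $R^{\rm new}=\frac12(x-a)^2$. The common solution is $\theta^\star=(a,a)$. The new task pulls on $x$, and only the weak old task tells $y$ to follow.

The iterate stays at $0$ until the switch. Each gradient update multiplies $\tilde\theta-\theta^\star$ by a matrix of norm at most 1. So $\|\theta_t-\theta^\star\|\le1$ and $|x-y|\le\sqrt2$ throughout. Hence $|y|$ grows by at most $2\sqrt2\lambda$ per step, and $|y|\le a/2$ for $n$ steps after the switch. Since $(y-a)^2\le2(x-a)^2+2(x-y)^2$, each of these steps satisfies

$$R^{\rm new}(\theta_t)+8n\,R^{\rm old}(\theta_t)\ge\tfrac1{32}.\tag{2}$$

For $n$ steps, the agent must either fail the new task or forget the old one.

**Theorem 6 (Changing the objective is not enough).** *Let $d\ge2$ and $V\ge1$. A reweighting agent with $T\mathsf v\le V$ on all compatible sequences has, on some such sequence,*

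$$\mathsf M\gtrsim\Psi_1(V)\asymp\frac1V+\frac1K+\frac1{\sqrt T}.$$

Thus the best data-dependent objective, with full replay, does no better than an optimal agent with one gradient per step.

## 5 THE FAMILIAR AGENTS AGAINST THE FRONTIER

### 5.1 Single task and multitask in the worst case

Let $\tau=\min\{K,\sqrt T\}$.

**Theorem 7 (The MT agent).** *In every dimension, the worst-case errors of the MT agent over $\sigma$-compatible sequences are*

$$\sup\mathsf v\asymp\tau\Big(\frac1T+\sigma\Big),\qquad\sup\mathsf M\asymp\frac{1+\sigma T}{\tau}.$$

*Both orders are attained by one-dimensional least squares.*

The table gives worst-case orders at $\sigma=0$. *Balanced replay* means gradient descent on $\frac12(R_{k(t)}+F_{k(t)})$.

| Agent | Gradients per step | $T\mathsf v$ | $\mathsf M$ |
|---|---|---|---|
| ST | $1$ | $\asymp K$ | $\asymp1$ |
| Balanced replay | up to $K$ | $\le1$ | $\asymp1$ |
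| MT | up to $K$ | $\asymp\tau$ | $\asymp1/\tau$ |
| Consolidating, $n=\lfloor\tau\rfloor$ | $1$ | $\le\tau$ | $\lesssim1/\tau$ |
| Consolidating, $n=\lceil\sqrt\tau\rceil$ | $n$ | $\lesssim\sqrt\tau$ | $\lesssim1/\tau$ |
| Consolidating, $n=\lceil T^{1/3}\rceil$ | $n$ | $\lesssim T^{1/3}$ | $\lesssim T^{-2/3}+1/K$ |

By Theorem 6, MT is Pareto optimal among reweighting agents, up to constants. Among all first-order agents it is far from optimal: the same peak error is available with the square root of its cumulative error.

**A note on averaging over time.** Balanced replay satisfies $T\mathsf v+\sum_t\mathsf m_t\le1$ (Appendix A.6). At zero instability, the trade-off therefore disappears if multitask error is averaged over the lifetime. It concerns the worst moment, as the stability gap does.

### 5.2 A little instability

Anonymous (n.d.) treat the optimization error of the MT agent as negligible, under a fixed lower bound on curvature. Theorem 7 shows that this cannot hold uniformly in the curvature. For $h\le K$, both errors can be of order $\sigma\sqrt T$ although $\Delta^I\le\sigma$. The agent slowly travels far to remove a small residual, and is then slow to return. This amplification is avoidable.

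**Corollary 8 (No amplification).** *Suppose $\sigma$ is known. Run the consolidating agent on the losses $(\sqrt{R_k}-\sqrt\sigma)_+^2$. On every $\sigma$-compatible sequence, its errors on the original tasks satisfy*

$$\mathsf v\le\frac{2n}T+2\sigma,\qquad\mathsf m_t\le64\,\varepsilon(n)+\frac{2n}t+\frac1{k(t)}+2\sigma .$$

## 6 DISCUSSION AND CONCLUSION

We determined the trade-off between lifelong error and peak multitask error at zero instability. Three conclusions follow. First, low instability does not certify that an agent can adapt quickly without forgetting. Second, the multitask objective is already Pareto optimal for gradient descent in this regime, so further gains require a different optimizer. Third, in the worst case, large replay batches help only when the optimizer can exploit them. Acceleration with delayed deployment exploits them optimally. Appendix B lists the limitations.

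## REFERENCES

Anonymous. Is multitask learning all we need in continual learning? Manuscript under double-blind review, n.d.

N. Cesa-Bianchi, P. Long, and M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Networks*, 1996.

X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.

M. De Lange, G. van de Ven, and T. Tuytelaars. Continual evaluation for lifelong learning: Identifying the stability gap. *ICLR*, 2023.

Y. Demidovich and P. Richtárik. Drift, computation, and prediction: Toward an optimization foundation for continual learning. arXiv:2612.43520, 2026.

M. Dereziński, E. Epperly, and R. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

I. Evron, E. Moroshko, R. Ward, N. Srebro, and D. Soudry. How catastrophic can catastrophic forgetting be in linear regression? *COLT*, 2022.

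T. Hess, T. Tuytelaars, and G. van de Ven. Two complementary perspectives to continual learning: Ask not only what to optimize, but also how. arXiv:2311.04898, 2023.

A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *JCSS*, 2005.

S. Kumar, H. Marklund, A. Rao, Y. Zhu, H. J. Jeon, Y. Liu, and B. Van Roy. Continual learning as computationally constrained reinforcement learning. arXiv:2307.04345, 2023.

G. Lanzillotta, M. Samiei, D. Precup, R. Pascanu, and C. Vernade. To retain or to adapt? Generalizing continual learning. *TMLR*, 2026.

I. Mavrothalassitis, S. Skoulakis, L. Dadi, and V. Cevher. Efficient continual finite-sum minimization. *ICLR*, 2024.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

*Optimal oracle complexity of saddle-point problems with nonlinear coupling.* arXiv:2612.50851.

L. Peng, P. Giampouras, and R. Vidal. The ideal continual learner: An agent that never forgets. *ICML*, 2023.

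S. Rangan, P. Schniter, and A. Fletcher. Vector approximate message passing. *IEEE Trans. Information Theory*, 2019.

N. Shah, G. Arya, B. N. Bharath, and R. Prasad. Theoretical foundations of continual learning via drift-plus-penalty. arXiv:2606.08452, 2026.

M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Information Theory*, 2002.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

B. Woodworth and N. Srebro. An even more optimal stochastic optimization algorithm: Minibatching and interpolation learning. *NeurIPS*, 2021.

W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension. arXiv:2610.22208, 2026.

# Appendices

## A THEORETICAL PROOFS

### A.1 Notation and standard facts

Put $n_0=\max\{T^{1/3},\sqrt{T/b}\}$ and $\nu=\min\{V,n_0\}$. Then $1\le n_0\le\sqrt T$ and $n_0^2\min\{n_0,b\}=T$, that is, $\varepsilon(n_0)=n_0/T$. The function $\varepsilon$ is decreasing, and $\varepsilon(cn)\ge\varepsilon(n)/c^2$ for $c\ge1$. In particular,

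$$\Psi_b(V)\asymp\varepsilon(\nu)+1/K.\tag{3}$$

**Lemma 9.** *Let $R\ge0$ be convex with a 1-Lipschitz gradient.*

1. *$\|\nabla R(x)\|^2\le2R(x)$ and $R(x)\le2R(y)+\|x-y\|^2$.*
2. *If $x^+=x-\nabla R(x)$, then $R(x^+)\le R(z)+\frac12\|x-z\|^2-\frac12\|x^+-z\|^2$ for every $z$.*
3. *If $R(\theta^\star)=0$, then $R(x)\le\frac12\|x-\theta^\star\|^2$, and for $0\le\gamma\le1$,*
$$\|x-\gamma\nabla R(x)-\theta^\star\|^2\le\|x-\theta^\star\|^2-2\gamma R(x).$$

**Proof.** Smoothness gives $0\le R(x^+)\le R(x)-\frac12\|\nabla R(x)\|^2$. This proves the gradient bound, and combining it with convexity proves item 2. The rest of item 1 follows from the quadratic upper bound at $y$ and Young's inequality. Item 3 follows from the quadratic upper bound at $\theta^\star$ and from $\langle\nabla R(x),x-\theta^\star\rangle\ge R(x)+\frac12\|\nabla R(x)\|^2$ (Nesterov, 2004, Theorem 2.1.5). ∎

### A.2 The consolidating agent

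**Lemma 10.** *On a compatible sequence, let $F$ be the average of the tasks sampled from in (1). For $r\ge1$ and any starting point $w$,*

$$\mathbb EF(x_r)\le8\varepsilon(r)\|w-\theta^\star\|^2,\qquad\mathbb E\|x_r-\theta^\star\|^2\le\|w-\theta^\star\|^2 .$$

**Proof.** Condition on the past before step $s$, and write $f=F(y_s)$ and $G=\nabla F(y_s)$. Then $\mathbb Eg_s=G$, and Lemma 9(1) gives $\mathbb E\|g_s\|^2\le\|G\|^2+2f/b$. By smoothness and $\gamma\le1$,

$$\mathbb EF(x_s)\le f-\tfrac\gamma2\|G\|^2+\gamma^2f/b.\tag{4}$$

The definition of $y_s$ gives $a_s(z_{s-1}-\theta^\star)=a_s(y_s-\theta^\star)+A_{s-1}(y_s-x_{s-1})$. Taking the inner product with $G$ and using convexity, we get

$$\tfrac12\mathbb E\|z_s-\theta^\star\|^2\le\tfrac12\|z_{s-1}-\theta^\star\|^2-(a_s+A_{s-1})f+A_{s-1}F(x_{s-1})+\tfrac{a_s^2}2\|G\|^2+\tfrac{a_s^2}bf .$$

Add $A_s$ times (4). The terms in $\|G\|^2$ cancel, and the coefficient of $f$ is

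$$A_s-A_{s-1}-a_s+(1+\gamma)a_s^2/b.$$

This is nonpositive, because $A_s-A_{s-1}\le a_s/2$ and $a_s\le b/4$. Hence $\mathbb E[A_sF(x_s)+\frac12\|z_s-\theta^\star\|^2]\le\frac12\|w-\theta^\star\|^2$ for all $s\le r$. Since $1/(2A_r)=8\varepsilon(r)$, the first claim follows.

The same inequality gives $\mathbb E\|z_s-\theta^\star\|^2\le\|w-\theta^\star\|^2$. Lemma 9(3), applied to the minibatch loss, gives $\|x_s-\theta^\star\|\le\|y_s-\theta^\star\|$. As $y_s$ is a convex combination of $x_{s-1}$ and $z_{s-1}$, the second claim follows by induction. ∎

**Proof of Theorem 5.** Extend the sequence by zero tasks, so that all blocks are complete. Let $D_j=\mathbb E\|w_j-\theta^\star\|^2$. Lemmas 9(3) and 10 give

$$D_{j+2}\le D_j-2\,\mathbb ER_{I_j}(w_j).$$

The index $I_j$ is independent of $w_j$, so block $j$ contributes $n\,\mathbb ER_{I_j}(w_j)$ to the cumulative error. Telescoping gives $T\mathsf v\le\frac n2(D_1+D_2)\le n$. Also $D_j\le1$, so $\mathbb ER_i(w_j)\le\frac12$ for all $i,j$. This proves the bound on $\mathsf m_t$ when $n=1$ or $t\le2n$.

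Otherwise let $t$ lie in block $j+2$, and put $k'=k(jn)$. Lemma 10 gives $\mathbb EF_{k'}(w_{j+2})\le8\varepsilon(n-1)\le32\varepsilon(n)$. At most $2n/h+1$ tasks have arrived after task $k'$. Since $hk(t)\ge t$,

$$\mathsf m_t\le32\varepsilon(n)+\frac{2n/h+1}{2k(t)}\le32\varepsilon(n)+\frac nt+\frac1{2k(t)}.\qquad∎$$

**Proof of the upper bound in Theorem 3.** Take $n=\lfloor\nu\rfloor\ge\nu/2$. Then $T\mathsf v\le V$. For $t>T/2$ we have $n/t\le2n_0/T\le2\varepsilon(\nu)$. So $\mathsf M\le130\,\varepsilon(\nu)+1/K$, and (3) concludes. ∎

### A.3 Hard sequences

Put $K_0=\lceil K/2\rceil$ and $t_0=K_0h$, so that $t_0\ge T/2$ and $T-t_0\ge T/3$. In every hard sequence, all tasks after $K_0$ equal one function $R^{\rm new}$. For $1\le n\le T-t_0$, we say that a random compatible sequence is *$(n,\lambda)$-hard* for an agent if

$$\mathbb ER^{\rm new}(\theta_{t_0+s})+\lambda^{-1}\,\mathbb EF_{K_0}(\theta_{t_0+s})\ge\tfrac1{32}\qquad\text{for }s=1,\dots,n.\tag{5}$$

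Expectations now include the draw of the sequence. Hardness is preserved when $\lambda$ decreases.

**Lemma 11.** *Suppose (5) holds. Take suprema over the possible sequences.*

1. *$\sup\mathsf M\ge\frac1{64}\min\{\lambda,\lceil n/h\rceil/K\}$.*
2. *If $\sup T\mathsf v\le V$ and $n\ge64V$, then $\mathbb EF_{K_0}(\theta_t)\ge\lambda/64$ for some $t>t_0$. Hence $\sup\mathsf M\ge\lambda/128$.*

**Proof.** We have $F_{k(t_0+s)}\ge\frac{\lceil s/h\rceil}KR^{\rm new}+\frac12F_{K_0}$. Item 1 follows from (5) with $s=n$. For item 2, some $s\le n$ has $\mathbb ER^{\rm new}(\theta_{t_0+s})\le V/n\le1/64$, and we apply (5) there. ∎

The old tasks are built from independent Haar-distributed orthogonal $p\times p$ matrices $O_1,O_2,\dots$. Consider a procedure that adaptively requests *forward* products $O_jx$ and *adjoint* products $O_j^\top y$. It may use side randomness $\xi$ independent of the matrices. After a fixed number of requests, define:

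- $\mathcal F$, the $\sigma$-field generated by $\xi$ and the answers;
- $U_j$, the span of the forward requests and adjoint answers for $O_j$;
- $W_j=O_jU_j$, the span of its forward answers and adjoint requests.

Both subspaces, and the restriction of $O_j$ to $U_j$, are $\mathcal F$-measurable. We write $P_S$ for orthogonal projection onto $S$.

**Lemma 12 (Hidden rotations).** *Suppose $\dim U_j\le q<p$, and put $\beta^2=q/(p-q)$. Let $w$ be a unit vector determined by $\xi$ and the matrices other than $O_j$. Let $S$ be an $\mathcal F$-measurable subspace of dimension at most $q$. Then*

$$\|P_SO_jw\|\le\|P_{U_j}w\|+Z\qquad\text{for some }Z\ge0\text{ with }\mathbb EZ^2\le\beta^2 .$$

**Proof.** Given $\mathcal F$, the matrices are independent, and each $O_i$ restricts to a uniformly random isometry from $U_i^\perp$ onto $W_i^\perp$. This follows by induction on the requests. A request is determined by the past and concerns one matrix. It reveals either nothing new, or the image or preimage of one unit vector in the unknown complement. By invariance of Haar measure, a uniform isometry conditioned on one such pair is uniform between the remaining complements.

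Take $Z=\|P_SO_jP_{U_j^\perp}w\|$. Given $\mathcal F$ and the other matrices, $O_jP_{U_j^\perp}w$ is uniform on a sphere of radius at most 1 in $W_j^\perp$. Its second-moment matrix is at most $I/(p-q)$, so $\mathbb EZ^2\le\beta^2$. The triangle inequality finishes the proof. ∎

The next two constructions have a common form. The parameter is $\theta=(x,y_1,\dots,y_N)$, with blocks in $\mathbb R^p$. Any further coordinates are unused. Let $u$ be a uniform unit vector independent of the matrices and the agent's seed, and put

$$a=1/\sqrt2,\qquad\delta=1/\sqrt N,\qquad R^{\rm new}(\theta)=\tfrac12\|x-au\|^2 .$$

The solution is $\theta^\star=a(u,\delta u_1,\dots,\delta u_N)$ for unit vectors $u_j$ specified below, so $\|\theta^\star\|=1$. Each old task is a nonnegative quadratic form bounded by $\frac12\|\theta\|^2$, so its gradient is 1-Lipschitz.

A query to an old task can be answered with at most one forward and one adjoint product per matrix. We simulate each step of the agent by a forward phase followed by an adjoint phase. Lemma 12 then applies with $q=2bT$ and $\xi=(\text{seed},u)$. No request up to step $t_0$ depends on $u$. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

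**Lemma 13 (Sequential steps).** *For every $n\le T-t_0$, there is a least-squares sequence in dimension $O(n^3bT)$ that is $(n,\frac1{16n^2})$-hard for every agent with batch size $b$.*

**Proof.** Take $N=n+1$ and $p=(8N^2+1)q$, so that $\beta^2=1/(8N^2)$. With $y_0:=\delta x$, let every old task be

$$R^{\rm old}(\theta)=\frac18\sum_{j=1}^N\|y_j-O_jy_{j-1}\|^2 .$$

Its value and gradient are determined by $\theta$ and the products $O_jy_{j-1}$ and $O_j^\top y_j$. Put $u_0=u$ and $u_j=O_ju_{j-1}$.

Let $e_j(s)$ be the value of $\|P_{U_j}u_{j-1}\|_{L^2}$ after step $t_0+s$. At $s=0$, given the seed and the matrices, $U_j$ is fixed and $u_{j-1}$ is uniform. Hence $e_j(0)\le\sqrt{q/p}\le\beta$.

Now take $j\ge2$ and $s\ge1$. Let $U_j'$ be the value of $U_j$ after the forward phase of step $t_0+s$. It is determined before that phase. Applying Lemma 12 at that earlier moment to $O_{j-1}$, with $w=u_{j-2}$ and $S=U_j'$, gives

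$$\|P_{U_j'}u_{j-1}\|_{L^2}\le e_{j-1}(s-1)+\beta .$$

Let $W_j''$ be the value of $W_j$ after the adjoint phase. It is determined before that phase. Applying Lemma 12 between the two phases to $O_j$, with $w=u_{j-1}$ and $S=W_j''$, gives

$$e_j(s)=\|P_{W_j''}u_j\|_{L^2}\le\|P_{U_j'}u_{j-1}\|_{L^2}+\beta\le e_{j-1}(s-1)+2\beta .$$

Therefore $e_N(s)\le(2s+1)\beta$ for $s\le n$.

Consider the vector deployed at step $t_0+s$, and let $S$ be the span of its block $y_N$. Lemma 12 gives $\mathbb E\|P_Su_N\|^2\le(2N\beta)^2=\frac12$. Thus

$$\mathbb E\|y_N-a\delta u_N\|^2\ge a^2\delta^2\big(1-\mathbb E\|P_Su_N\|^2\big)\ge\frac1{4N}.$$

On the other hand,

$$\|y_N-a\delta u_N\|\le\delta\|x-au\|+\sum_{j=1}^N\|y_j-O_jy_{j-1}\|\le\sqrt{2R^{\rm new}/N}+\sqrt{8NR^{\rm old}}.$$

Squaring and taking expectations gives $\mathbb ER^{\rm new}+4N^2\,\mathbb ER^{\rm old}\ge\frac1{16}$. Finally, $4N^2\le16n^2$. ∎

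**Lemma 14 (Replayed gradients).** *If $n\le T-t_0$ and $2bn\le K_0$, there is a least-squares sequence in dimension $O(KbT)$ that is $(n,\frac1{8bn})$-hard for every agent with batch size $b$.*

**Proof.** Take $N=2bn$ and $p=17q$, so that $\beta^2=1/16$. Put

$$u_j=O_ju,\qquad R^{(j)}(\theta)=\tfrac14\|y_j-\delta O_jx\|^2 .$$

The old tasks cycle through $R^{(1)},\dots,R^{(N)}$. Each occurs at least $\lfloor K_0/N\rfloor\ge K_0/(2N)$ times, so $\sum_jR^{(j)}\le2NF_{K_0}$.

Fix $s\le n$. Let $\chi_j$ indicate that no copy of $R^{(j)}$ is queried in steps $t_0+1,\dots,t_0+s$. Then $\sum_j\chi_j\ge N/2$. When $\chi_j=1$, the subspace $U_j$ still equals its value $U_j^0$ at step $t_0$, and $U_j^0$ is independent of $u$. Let $S_j$ be the span of the deployed block $y_j$. Lemma 12 gives

$$\chi_j\|P_{S_j}u_j\|\le\|P_{U_j^0}u\|+Z_j,$$

and the right side has $L^2$ norm at most $2\beta$. Hence

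$$\sum_j\mathbb E\|y_j-a\delta u_j\|^2\ge\frac1{2N}\sum_j\mathbb E\big[\chi_j(1-\|P_{S_j}u_j\|^2)\big]\ge\frac12\Big(\frac12-4\beta^2\Big)=\frac18 .$$

The triangle inequality gives

$$\sum_j\|y_j-a\delta u_j\|^2\le4R^{\rm new}+8\sum_jR^{(j)}\le4R^{\rm new}+16NF_{K_0}.$$

Together these give (5) with $\lambda=1/(4N)$. ∎

### A.4 The lower bounds

**Proof of the lower bound in Theorem 3.** Lemma 13 with $n=1$ and Lemma 11(1) give $\sup\mathsf M\gtrsim1/K$. Now put $n=\lceil64\nu\rceil\le65\nu$. By (3), it remains to prove $\sup\mathsf M\gtrsim\varepsilon(n)$.

Two cases are already covered by the bound $1/K$.

- If $n>T-t_0$, then $65\sqrt T>T/3$. So $K$ is bounded by an absolute constant, while $\varepsilon(n)\le1$.
- If $b<n$ and $2bn>K_0$, then $\varepsilon(n)=1/(bn)<4/K$.

In the remaining cases there is an $(n,\varepsilon(n)/16)$-hard sequence, from Lemma 13 if $b\ge n$ and from Lemma 14 if $b<n$. Its dimension is $O(bT^2)$. For Lemma 13 this holds because $n^3=n^2\min\{n,b\}\le65^3T$.

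If $\nu=V$, apply Lemma 11(2). If $\nu=n_0$, then $\lceil n/h\rceil/K\ge n_0/T\ge\varepsilon(n)$, and we apply Lemma 11(1). ∎

**Proof of Corollary 4.** Apply Lemmas 13 and 11(2) with $K_0=1$ and $n=\lceil64V\rceil\le h$. Some realization of the random sequence attains at least the average bound. Its first task is a quadratic form that vanishes at $\theta^\star$, hence on the whole segment. ∎

**Proof of Theorem 6.** By (2), for every $n\le T-t_0$, the deterministic sequence of Section 4.3 is $(n,\frac1{8n})$-hard for every reweighting agent. Repeat the proof of the lower bound in Theorem 3 with this sequence in place of Lemmas 13 and 14. Use $\varepsilon(n)=1/n$ and $n_0=\sqrt T$, which are the values for $b=1$. ∎

### A.5 The multitask agent

**Proof of the upper bounds in Theorem 7.** Put $B=\frac12+3\sigma T$. Fix a power of two $\ell$ with $1\le\ell<K$, and let $\tau_\ell=\min\{\ell,\sqrt{\ell h}\}$. We claim that the tasks $k\in(\ell,2\ell]$ contribute $O(B\tau_\ell)$ to $T\mathsf v$, and that $\mathsf m_t=O(B/\tau_\ell)$ during these tasks.

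The claim suffices. The first task contributes at most $B$ by Lemma 9(2), and $\sum_\ell\tau_\ell=O(\tau)$. Every step $t>T/2$ belongs to a range with $\ell>K/4$, where $\tau_\ell\ge\tau/4$.

To prove the claim, replace all tasks after $\min\{2\ell,K\}$ by zero and run the agent through task $3\ell$. This does not change the iterates in question. Summing Lemma 9(2) with $z=\theta^\star$ gives

$$\sum_{t\le3\ell h}F_{k(t)}(\theta_t)\le B,\qquad\|\theta_t-\theta^\star\|^2\le2B.\tag{6}$$

Write $\Delta_t=\theta_t-\theta_{t-1}$. Lemma 9(2) with $z=\theta_{t-1}$ gives

$$F_{k(t)}(\theta_t)\le F_{k(t)}(\theta_{t-1})-\tfrac12\|\Delta_t\|^2.\tag{7}$$

In particular, $\sum_{k\le3\ell}F_k(\theta_{kh})\le B/h$.

*Case $\ell<8h$.* Here $\tau_\ell\asymp\ell$. Since $R_k\le kF_k$, the contribution to $T\mathsf v$ is at most $2\ell B$. For a step $t$ of task $k\in(\ell,2\ell]$, inequalities (6), (7) and Lemma 9(1) give

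$$\mathsf m_t\le F_{k-1}(\theta_{(k-1)h})+\frac{R_k(\theta_{(k-1)h})}k\le\frac Bh+\frac{2\sigma+2B}\ell\le\frac{11B}\ell .$$

*Case $\ell\ge8h$.* Here $\tau_\ell=\sqrt{\ell h}$. We bound the agent's movement by its errors, and then its errors by its movement. Choose $k_0\in(\ell/2,\ell]$ with $F_{k_0}(\theta_{k_0h})\le2B/(\ell h)$. Define

$$\rho_k=\max_{(k-1)h\le t\le kh}R_k(\theta_t),\qquad P=\sum_{k=k_0+1}^{2\ell}\rho_k,\qquad D=\sum_{s=k_0h+1}^{3\ell h}\|\Delta_s\|^2 .$$

When task $k$ arrives, the sum of all risks seen increases by $R_k(\theta_{(k-1)h})\le\rho_k$. Combining this with (7) gives, for $k_0h<t\le3\ell h$,

$$k(t)F_{k(t)}(\theta_t)+\frac12\sum_{s=k_0h+1}^tk(s)\|\Delta_s\|^2\le\frac{2B}h+P.\tag{8}$$

Hence $D\le\frac4\ell(2B/h+P)$.

Let $w=\lfloor\sqrt{\ell/(8h)}\rfloor$, so $1\le w\le\ell$. For $k_0<k\le2\ell$, let $J_k$ consist of the $wh$ steps of tasks $k,\dots,k+w-1$. Lemma 9(1) and Cauchy–Schwarz give

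$$\rho_k\le2R_k(\theta_t)+wh\sum_{s\in J_k}\|\Delta_s\|^2\qquad\text{for every }t\in J_k .$$

Average over $t\in J_k$ and sum over $k$. Each step $t$ lies in at most $w$ of the sets $J_k$, all with $k\le k(t)$. Using (6) and $w^2h\le\ell/8$,

$$P\le\frac2{wh}\sum_{t\le3\ell h}k(t)F_{k(t)}(\theta_t)+w^2hD\le\frac{6\ell B}{wh}+\frac Bh+\frac P2 .$$

So $P=O(B\sqrt{\ell/h})$. The contribution to $T\mathsf v$ is at most $hP=O(B\sqrt{\ell h})$, and (8) gives $\mathsf m_t=O(B/\sqrt{\ell h})$. ∎

**Proof of the lower bounds in Theorem 7.** Work in one dimension with $\theta^\star=1$. Write $e=1-\theta$ and $c=\sqrt{2\sigma T}$. The first $K_0$ tasks are $(e-c)^2/(2T)$, and the others are $e^2/16$. This sequence is $\sigma$-compatible.

Since $e_0=1$, we have $e_{t_0}=\pi+(1-\pi)c$, where $\pi:=(1-1/T)^{t_0}\in[\frac14,\frac34]$. So $e_{t_0}\ge(1+c)/4$.

At step $t_0+s$, the new tasks have total weight $\omega_s\le2(s/h+1)/K$ in the objective. As $c\ge0$, induction gives

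$$e_{t_0+s}\ge\Big(1-\frac{\omega_s}8-\frac{1-\omega_s}T\Big)e_{t_0+s-1}\ge\Big(1-\frac{\omega_s}8\Big)\Big(1-\frac1T\Big)e_{t_0+s-1}>0 .$$

Let $n=\lceil\tau/3\rceil$, which is at most $\min\{\tau,T-t_0\}$. Then $\sum_{s\le n}\omega_s\le2n^2/T+2n/K\le4$. Hence $e_{t_0+s}\ge\frac12\cdot\frac14\,e_{t_0}\ge(1+c)/32$ for all $s\le n$. It follows that

$$T\mathsf v\gtrsim\tau(1+\sigma T),\qquad\mathsf m_{t_0+n}\gtrsim\frac{\lceil n/h\rceil}K(1+\sigma T)\ge\frac{1+\sigma T}{3\tau}.\qquad∎$$

### A.6 Remaining claims

**Proof of Corollary 8.** Let $\psi(r)=(\sqrt r-\sqrt\sigma)_+^2$, which is convex, nondecreasing and continuously differentiable on $[0,\infty)$. For a task $R$, the function $\tilde R=\psi\circ R$ is convex and vanishes at $\theta^\star$. One query to $R$ gives its value and gradient.

To check smoothness, fix $x$. Put $g=\nabla R(x)$ and $c=2R(x)-\|g\|^2\ge0$. Then $R(x+z)\le\frac12(\|z+g\|^2+c)$, so

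$$\tilde R(x+z)\le\tfrac12\operatorname{dist}^2\big((z+g,\sqrt c),\,\mathcal B\big),$$

where $\mathcal B$ is the centered ball of radius $\sqrt{2\sigma}$ in $\mathbb R^{d+1}$. The right side has a 1-Lipschitz gradient in $z$, and it agrees with the left side in value and gradient at $z=0$. Thus

$$\tilde R(x+z)\le\tilde R(x)+\langle\nabla\tilde R(x),z\rangle+\tfrac12\|z\|^2 .$$

For a convex function, this is equivalent to a 1-Lipschitz gradient. So the modified sequence is compatible. Apply Theorem 5 and use $R\le2\tilde R+2\sigma$. ∎

**The table.** For ST, Lemma 9 bounds both $\mathsf m_t$ and the error accumulated in each task by $\frac12$. If every task is $\frac14(\theta-1)^2$, the first step of each task has error $\frac1{16}$, so both orders are attained.

For balanced replay, summing Lemma 9(2) with $z=\theta^\star$ gives $T\mathsf v+\sum_t\mathsf m_t\le1$. Theorem 6 with $V=1$ then gives $\sup\mathsf M\asymp1$. The other rows follow from Theorems 5 and 7.

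## B LIMITATIONS

The results are worst-case statements for smooth convex tasks. The constants are not optimized, and we report no experiments.

The lower bound of Theorem 3 needs high dimension. Some such condition is necessary for least squares, since $d+1$ queries identify a task completely. We do not claim that $bT^2$ is the smallest sufficient dimension.

The frontier concerns one deployed model that is judged on both errors at every step. An agent that may present a different model for the multitask evaluation, or that knows it will be evaluated only once, faces an easier problem.

Corollary 8 requires a known bound $\sigma$ that holds for every task. We leave open the frontier in terms of the average quantity $\Delta^I$ alone.
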